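# Exact regional steering of the semilinear reaction-diffusion equation by one static, locally supported multiplicative control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear reaction-diffusion equation in any dimension, controlled by a time-independent reaction coefficient supported in an open set $O$. Ouzahra proved that a target $e^ay_0$, with $a$ bounded and supported in $O$, can be approached from $y_0$ in small time. We show that in small time the target can also be attained exactly on any compact subset of $O$ near which it has a bounded Laplacian and no zero, provided that the nonlinearity satisfies a pointwise Lipschitz bound there. The states may change sign. The nonlinearity may be nonlocal or, for bounded data, local with arbitrary growth. The controls have size $O(1/T)$, and this size characterizes the targets $e^ay_0$. For local Lipschitz nonlinearities vanishing at zero, we obtain exact steering on such compact sets, together with approximate steering on $O$, in every prescribed time.

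**Keywords:** semilinear parabolic equation, bilinear control, static control, exact regional controllability.

## I. Introduction

Let $\Omega\subset\mathbf R^d$, $d\ge1$, be a smooth bounded domain, let $O\subset\Omega$ be open and nonempty, and let $T_0>0$. We study the system

$$
\begin{cases}
y_t=\Delta y+v(x)\mathbf 1_O\,y+f(t,y)&\text{in }\Omega\times(0,T_0),\\
y=0&\text{on }\partial\Omega\times(0,T_0),\\
y(0)=y_0\in L^2(\Omega).
\end{cases}\tag{1}
$$

A *static control* is a function $v\in L^\infty(\Omega)$ that vanishes outside $O$. We write $\|\cdot\|$ for the $L^2$ norm. Unless otherwise stated, $f:[0,T_0]\times L^2(\Omega)\to L^2(\Omega)$ satisfies

$$\|f(t,y)-f(t',y')\|\le L\big(|t-t'|+\|y-y'\|\big),\tag{F0}$$

so that (1) has a unique mild solution. In chemical and population models, $v$ is a reaction rate that is set once and acts on only part of the medium.

Approximate controllability between nonnegative states was studied by Khapalov [14]. Floridia [11] obtained it at any time with piecewise static controls. Cannarsa, Floridia and Khapalov [5] treated finitely many sign changes in dimension one. In these works the control acts on the whole domain.

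Our starting point is the main theorem of Ouzahra [18], which allows a local control and sign-changing states. Its hypotheses amount to

$$y^d=e^{a}y_0,\qquad a\in L^\infty(\Omega),\qquad a=0\text{ outside }O.\tag{2}$$

It gives, for each $\epsilon>0$, a small time $T$ and a static control such that $\|y(T)-y^d\|<\epsilon$. A prescribed time is obtained in [18] only for $O=\Omega$ and with time-dependent controls.

Exact bilinear controllability has been established with time-dependent controls and for special targets. See Lin, Zhou and Gao [17], Alabau-Boussouira, Cannarsa and Urbani [1], and Duca, Pozzoli and Urbani [10]. The last paper also proves small-time approximate controllability between states of the same sign on tori.

For static controls, exact steering is the existence question in the inverse problem of finding a potential from final data [7, 13, 19, 20, 22]. The results we know on that problem rely on monotonicity conditions on the data, or are local near a reference potential.

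We strengthen the theorem of [18] in two ways.

- Under (2), the control $a/T$ can be corrected so that the error is zero on a given compact set where the target is regular and does not vanish. This needs a pointwise Lipschitz bound on $f$ near that set, but no sign condition on $f$ and no smoothness of $y_0$.
- For local Lipschitz nonlinearities vanishing at zero, one static control gives exact steering on that set and approximate steering on $O$ in any prescribed time. No bound on $y^d/y_0$ is needed.

Section II states the results, Section III collects the tools, and Section IV contains the proofs.

## II. Main results

Let $\omega\subset O$ be open. We call $y^d$ *regular on $\omega$* if $\Delta y^d\in L^\infty_{\rm loc}(\omega)$, so that $y^d\in C^1(\omega)$, and $y^d$ has no zero in $\omega$. Its sign may differ between components of $\omega$. The pointwise condition on $f$ is

$$f(0,0)\in L^\infty(\omega),\qquad |f(t,y)-f(t',y')|\le L\big(|t-t'|+|y-y'|+\|y-y'\|\big)\ \text{ a.e. in }\omega.\tag{F1}$$

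It allows external sources and nonlocal terms.

**Theorem II.1.** *Assume (F0) and (2). Let $\omega\subset O$ be an open set, possibly empty, on which $y^d$ is regular and (F1) holds. There are a constant $N$, depending only on $d$ and $\|a\|_\infty$, and static controls $v_T$, $0<T\le T_0$, with*

$$\|v_T\|_\infty\le N/T,\qquad v_T=a/T\ \text{ outside }\omega,$$

*whose solutions $y_T$ have the following properties.*

*(a) For every compact $K\subset\omega$ there is $T_K>0$ such that $y_T(T)=y^d$ on $K$ for all $T\le T_K$.*

*(b) As $T\to0^+$, $y_T(T)\to y^d$ and $Tv_T\to a$ in $L^2(\Omega)$.*

*Conversely, assume (F0). If static controls of size $O(1/T)$ give $y(T)\to y^d$ in $L^2(\Omega)$ along a sequence $T\to0^+$, then $y^d$ has the form (2).*

The case $\omega=\emptyset$ gives the theorem of [18]. Since $N$ does not depend on $f$, superlinear terms can be treated as well.

**Corollary 1.** *Let $y_0\in L^\infty(\Omega)$, assume (2), and let $y^d$ be regular on $\omega\subset O$. Instead of (F0) and (F1), let $f(t,y)(x)=\tilde f(t,x,y(x))$, where $\tilde f(t,x,s)$ is measurable in $x$ and, on each set $\{|s|\le R\}$, bounded and Lipschitz in $(t,s)$ uniformly in $x$. Then there are controls $v_T$ as in Theorem II.1 such that, for small $T$, (1) has a bounded solution on $[0,T]$, and (a) and (b) hold.*

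To prescribe the time we assume that

$$f(t,y)(x)=\tilde f(t,x,y(x)),\quad \tilde f(t,x,0)=0,\quad |\tilde f(t,x,s)-\tilde f(t',x,s')|\le L(|t-t'|+|s-s'|),\tag{F2}$$

with $\tilde f$ measurable in $x$. The building block is the case of one sign. For a smooth bounded domain $D$, set

$$\mathcal R(D)=\{g\in H^2(D)\cap H^1_0(D):\ g\ge0,\ g\ne0,\ |\Delta g|\le\Lambda g\text{ a.e. for some constant }\Lambda\}.$$

**Proposition II.2.** *Assume (F2), $O=\Omega$, $y_0\ge0$ and $y_0\neq0$. For every $T\in(0,T_0]$, the set of states reached at time $T$ by static controls is exactly $\mathcal R(\Omega)$. Each $g\in\mathcal R(\Omega)$ is reached with $\|v\|_\infty\le C/T^2$, where $C$ does not depend on $T$.*

**Theorem II.3.** *Assume (F2). Let $y_0,y^d\in L^2(\Omega)$ satisfy $y^d=\rho y_0$ in $O$ for some measurable $\rho\ge0$. Let $y^d$ be regular on an open set $\omega\subset O$, let $K\subset\omega$ be compact (possibly empty), and let $\epsilon>0$. Then for every $T\in(0,T_0]$ there is a static control such that*

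$$y(T)=y^d\ \text{ on }K,\qquad \|y(T)-y^d\|_{L^2(O)}<\epsilon.\tag{3}$$

*If also $y^d=y_0$ outside $O$, then $L^2(O)$ can be replaced by $L^2(\Omega)$ for all sufficiently small $T$.*

**Remark 1.** The restrictions above cannot simply be removed.

- Let $f=0$. Then $y(T)$ is smooth outside $\overline O$, while $y^d=y_0$ need not be. If $y_0\ge0$ and $y_0\neq0$, then $y(T)>0$, while $y^d$ may have zeros. So in general exactness extends neither outside $\overline O$ nor to the zeros of the target.
- Condition (F0) alone does not give exactness. Take $d=1$ and $f\equiv F\in L^2(\Omega)$, with $F$ essentially unbounded on every interval. Every static control gives $y(T)''+F\in L^\infty$. Hence $y(T)$ agrees with a regular target on no interval.
- The last assertion of Theorem II.3 needs a small time. Let $f=0$ and $y_0\ge0$, and let $y_0$ vanish on half of a ball $B\subset\Omega\setminus O$ but not on all of $B$. Every solution dominates the Dirichlet heat flow in $B$. At a fixed $T$, the distance from $y(T)$ to $y_0$ in $L^2(B)$ thus has a positive lower bound independent of the control.
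- The order $T^{-2}$ in Proposition II.2 is optimal. If $y_0=0$ on $B(x_0,r)\subset\Omega$, then
$$g(x_0)\le e^{(\|v\|_\infty+L)T}(4\pi T)^{-d/2}e^{-r^2/4T}\|y_0\|_{L^1},$$
so $\liminf_{T\to0}T^2\|v\|_\infty\ge r^2/4$.

Our controls come from a fixed point theorem, and we do not claim that they are unique.

**Example 1.** Let $\Omega$ be the unit disc and $O$ a smaller concentric disc. Take $y_0=k(x)x_1$, with $k$ measurable and $1\le k\le2$. Let $y^d=5x_1$ in $O$ and $y^d=y_0$ elsewhere, and let $K\subset O\setminus\{x_1=0\}$ be compact. For $f(y)=e^y$ or $f(y)=1+\int_\Omega|y|$, a static control gives $y(T)=5x_1$ on $K$ for every small $T$. For $f(y)=\sin y$ this is possible for every $T$.

*Outline of the proofs.* We impose a bound on the control and look for a control that is maximal where $y(T)/y^d<1$ and minimal where $y(T)/y^d>1$. Such a *saturated* control always exists. The main estimate shows that $|y_t(T)/y(T)|$ is much smaller than the imposed bound when that bound is large. Where $y(T)\neq y^d$, the equation then gives $\Delta y(T)$ a sign that the maximum principle excludes.

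For Theorem II.1 we prove this estimate on $\mathbf R^d$ and transfer it by rescaling. For Theorem II.3 we prove it in bounded cells, which we separate by strongly absorbing walls.

**Remark 2.** The leading term $a/T$ comes from [14, 18]. The binomial splitting in Lemma III.1 adapts an idea from ratio limit theorems for Markov chains [15], and the complex-time argument in its proof follows Davies [9]. The weak continuity in Lemma III.2 is that of Ball, Marsden and Slemrod [2]. Lemma III.4 is the nondegeneracy argument for the obstacle problem [4]. We also use an identity of Brezis and Oswald [3] and Sch'nol's cutoff argument.

## III. Preliminaries

### i. Heat semigroups and kernels

Let $D$ be $\mathbf R^d$ or a smooth bounded domain; domains are connected. Let $S(t)$ be its Dirichlet heat semigroup and $p_t$ the kernel, which is bounded by the Gauss kernel.

Let $H=\Delta+v$ with $v$ bounded. If $u_t=Hu+c(x,t)u$ with $|c|\le M$ and $u(0)\ge0$, the comparison principle gives

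$$e^{-Mt}e^{tH}u(0)\le u(t)\le e^{Mt}e^{tH}u(0).\tag{4}$$

Put $\delta(x)=\operatorname{dist}(x,\partial D)$, with $\delta=\infty$ if $D=\mathbf R^d$, and

$$\Gamma_c(t,x,x')=\min\Big(1,\frac{\delta(x)}{\sqrt t}\Big)\min\Big(1,\frac{\delta(x')}{\sqrt t}\Big)\,t^{-d/2}e^{-c|x-x'|^2/t}.$$

By results of Davies [8] and Zhang [21] (see [6] for all $d\ge1$), there are $C,c_1,c_2>0$, depending on $D$, such that

$$C^{-1}\Gamma_{c_1}(t)\le p_t\le C\,\Gamma_{c_2}(t),\qquad0<t\le1.\tag{5}$$

### ii. Technical lemmas

**Lemma III.1.** *There are an integer $m\ge2$ and $\kappa\in(0,1]$, depending only on $D$, with the following property. Let $N\ge m$, $h=1/N$ and $\ell=(m-1)h$. Let $G=\Delta+q$, where $|q|\le3N$ and $G\le0$ on $L^2(D)$, and put $Q(t)=e^{tG}$. Then*

$$\kappa\tau\,|GQ(\tau)u|\le Q(m\tau)|u|,\qquad0<\tau\le h.\tag{6}$$

*For each $n\ge1$ there are positivity preserving contractions $P_0,\dots,P_n$ of $L^2(D)$, commuting with $Q(t)$, such that, with $\beta_k=2^{-n}\binom nk$,*

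$$Q(nmh)=\sum_{k=0}^n\beta_kP_k,\qquad GQ(nmh-\ell)=\frac N\kappa\sum_{k=0}^n\beta_k\frac{2k-n}{n}P_k.\tag{7}$$

*Proof.* By (4), the kernel $k_t$ of $Q(t)$ lies between $e^{-3Nt}p_t$ and $e^{3Nt}p_t$. Let $\tau\le h$. The formula

$$k_\zeta(x,x')=\langle Q(\zeta-\tau/2)k_{\tau/4}(x,\cdot),k_{\tau/4}(x',\cdot)\rangle$$

extends the kernel holomorphically to the disc $|\zeta-\tau|<\tau/2$. Since $G\le0$, it is bounded there by $C\tau^{-d/2}$. On the real diameter it is bounded by $C\tau^{-d/2}e^{-|x-x'|^2/6\tau}$. The two-constants theorem in each half-disc, followed by Cauchy's formula, gives

$$|\partial_\tau k_\tau(x,x')|\le C\tau^{-1-d/2}e^{-c|x-x'|^2/\tau}.$$

Write $GQ(\tau)=Q(\tau/3)\,GQ(\tau/3)\,Q(\tau/3)$ and use (5) for the outer factors. Convolving the Gaussians bounds the kernel of $GQ(\tau)$ by $C\tau^{-1}\Gamma_{c_3}(\tau)$, with $C$ and $c_3$ depending only on $D$. Choose $m\ge\max(2,c_1/c_3)$. Since $m\tau\le1$, (5) gives $k_{m\tau}\ge C^{-1}\Gamma_{c_3}(\tau)$. This proves (6).

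Put $U=Q(mh)$ and $V=\kappa hGQ(h)$. By (6), the operators $U_\pm=U\pm V$ preserve positivity. They are contractions by the spectral theorem, because $|e^{-mr}\pm\kappa re^{-r}|\le(1+r)e^{-r}\le1$ for $r\ge0$. Set $P_k=U_+^kU_-^{n-k}$. Expanding $U^n$ and $VU^{n-1}$ with $U=(U_++U_-)/2$ and $V=(U_+-U_-)/2$ gives (7). ∎

These operators have Gaussian kernel bounds, so (6) and (7) also hold on $L^\infty(\mathbf R^d)$.

Fix $T$, and let $g$ be continuous and without zeros on an open set $\omega\subset O$. A static control $v$ is *$N$-saturated for $g$ on $\omega$* if, a.e. in $\omega$,

$$|v|\le N,\qquad v=N\text{ where }y(T)/g<1,\qquad v=-N\text{ where }y(T)/g>1.\tag{8}$$

In particular, $-vg=N|g|\operatorname{sign}(y(T)-g)$ wherever $y(T)\ne g$.

**Lemma III.2.** *Assume (F0). For every $N>0$ there is an $N$-saturated control with any prescribed bounded values on $O\setminus\omega$.*

*Proof.* Let $\mathcal B\subset L^2(\Omega)$ be the set of static controls with the prescribed values and with $|v|\le N$ on $\omega$. It is convex and weakly compact.

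Suppose $v_j\rightharpoonup v$ in $\mathcal B$. As $S(t)$ is compact for $t>0$, the term $\int_0^tS(t-s)(v_j-v)y_v(s)\,ds$ tends to $0$ for each $t$, boundedly. Gronwall's inequality then gives $y_{v_j}(T)\to y_v(T)$ in $L^2$.

Define $\Phi_k:\mathcal B\to\mathcal B$ by

$$\Phi_k(v)=N\max\big(-1,\min\big(1,k(1-y_v(T)/g)\big)\big)\quad\text{on }\omega.$$

This map is continuous and compact, so it has a fixed point $v_k$ by Schauder's theorem. Along a subsequence, $v_k\rightharpoonup v$ and $y_{v_k}(T)\to y_v(T)$ a.e. Then $v_k\to N$ a.e. where $y_v(T)/g<1$, and $v_k\to-N$ a.e. where $y_v(T)/g>1$. Hence $v$ satisfies (8). ∎

**Lemma III.3.** *Let $u_t=\Delta u+b(x)u+\psi$ in $B\times(t_0,t_1]$, where $B$ is a ball and $|u|,|b|,|\psi|\le M$. On each compact subset of $B\times(t_0,t_1]$, $u$ has a Hölder bound depending only on $M$ and the geometry. If moreover*

$$|\psi(\cdot,t)-\psi(\cdot,t')|\le M\big(|t-t'|+|u(\cdot,t)-u(\cdot,t')|\big),$$

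*then the same is true of $u_t$, and the equation holds a.e. in $B$ at $t=t_1$.*

*Proof.* The interior $L^p$ estimates [16, Ch. VII] bound $u$ locally in $W^{2,1}_p$ for every $p<\infty$, up to $t=t_1$. The quotients $u^\tau=(u(t)-u(t-\tau))/\tau$ are therefore locally bounded in $L^p$. Since $b$ does not depend on time, $|u^\tau_t-\Delta u^\tau|\le2M|u^\tau|+M$. So the $u^\tau$ are locally bounded in $W^{2,1}_p$ as well. Take $p>d+2$, use the Sobolev embedding, and let $\tau\to0$. The equation at $t_1$ follows by continuity in time. ∎

**Lemma III.4.** *Let $e\in H^2(B)\cap C(\overline B)$, where $B=B(x_0,r)$, and let $c>0$. Suppose that $\operatorname{sign}(e)\,\Delta e\ge c$ a.e. on $\{e\ne0\}$ and that $|e|\le cr^2/(2d)$. Then $e(x_0)=0$.*

*Proof.* Suppose $e(x_0)>0$. The function $e-c|x-x_0|^2/(2d)$ is subharmonic in $B\cap\{e>0\}$, nonpositive on the boundary of that set, and positive at $x_0$. This is impossible. The same argument applies to $-e$. ∎

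## IV. Proofs of the main results

### i. Proof of Theorem II.1

We begin with a rigidity result for the problem obtained after rescaling.

**Lemma IV.1.** *For each $\alpha\ge0$ there is $N=N(d,\alpha)>2\alpha$ with the following property. Let $|b|\le N$ and $e^{-\alpha}\le u_0\le e^\alpha$ on $\mathbf R^d$. Put $H=\Delta+b$, $u(t)=e^{tH}u_0$ and $z=u(1)$. Suppose that $b=N$ a.e. on $\{z<1\}$ and $b=-N$ a.e. on $\{z>1\}$. Then*

$$z\equiv1,\qquad u_t(1)=b,\qquad|b|\le N/2.$$

*If $u_0$ is a constant $e^{-a_0}$, then $b\equiv a_0$.*

*Proof.* Constants depend only on $d$ and $\alpha$, and $N$ is taken large.

**Step 1: $H\le\alpha$ on $L^2(\mathbf R^d)$.** Let $\mu$ be the largest Dirichlet eigenvalue of $H$ in a ball. Let $\phi\ge0$ be its eigenfunction, with $\max\phi=1$. By comparison, $z\ge e^{\mu-\alpha}\phi$. If $\mu>\alpha$, then $z>1$ near a maximum point of $\phi$. There $\Delta\phi=(\mu+N)\phi>0$, which is impossible. So $\mu\le\alpha$ for every ball, and the claim follows.

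**Step 2: the time derivative.** Apply Lemma III.1 to $G=H-\alpha$ with $n=\lfloor N/2m\rfloor$, and put $w(t)=Q(t)u_0$. For $t\in[1,2]$ let $r=t-nmh+\ell$, so that $r\ge1/2$. We claim that

$$P_kw(r)\le CN^d.\tag{9}$$

To see this at a point $x$, split $u_0$ into its parts inside and outside $B(x,N)$. The inner part contributes at most $\|Q(h)\|_{L^2\to L^\infty}\,CN^{d/2}\le CN^{3d/4}$. For the outer part we use $P_k\le2^nQ(nmh)$ and $r+nmh\le3$. Its contribution is at most $C2^ne^{6N}e^{-N^2/24}\le C$. This proves (9).

By Hoeffding's inequality, the indices with $|2k/n-1|>N^{-1/4}$ have total $\beta_k$-mass at most $2e^{-n/(2\sqrt N)}$. Since $w'(t)=GQ(nmh-\ell)w(r)$, (7) and (9) give

$$|w'(t)|\le CN^{3/4}w(t+\ell)+1,\qquad1\le t\le2.\tag{10}$$

To remove the shift $\ell$, set $W(x)=\sup_{s\ge0}e^{-5Ns}w(1+s,x)$. Since $w(t)\le e^{\alpha+2Nt}$, this is finite, and the values $s\ge1$ contribute at most $1/N$. For $s\le1$, integration of (10) gives

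$$w(1+s)\le w(1)+s+CN^{-1/4}e^{5Ns}W.$$

Hence $W\le2(w(1)+1/N)$ for large $N$. Now use (10) at $t=1$, together with $w(1+\ell)\le e^{5m}W$ and $u=e^{\alpha t}w$. We get

$$|Hz|=|u_t(1)|\le CN^{3/4}z+C.\tag{11}$$

**Step 3: $z\equiv1$.** Choose $R$ so that the first Dirichlet eigenvalue of $-\Delta$ in a ball of radius $R$ is $1/2$. Let $B$ be any ball of radius $R/\sqrt N$. If $z<1$ throughout $B$, then $b=N$ on $B$, and $\mu=N/2>\alpha$ contradicts Step 1. So $\sup_Bz\ge1$.

By (11), $|\Delta z|\le2Nz+C$. After scaling by $\sqrt N$, Harnack's inequality with a bounded source [12, Theorems 8.17 and 8.18] gives $\sup_Bz\le C(\inf_Bz+1/N)$. Therefore $z\ge c>0$ on $\mathbf R^d$, with $c$ independent of $N$. For large $N$, (11) now yields $|Hz|\le Nz/2$.

It follows that $\operatorname{sign}(z-1)\Delta z\ge cN/2$ on $\{z\ne1\}$. As $z$ is bounded, Lemma III.4 on large balls gives $z\equiv1$. Then $u_t(1)=Hz=b$, and $|b|\le N/2$.

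**Step 4: constant data.** If $u_0=e^{-a_0}$, then $\hat u(t)=e^{t(H-a_0)}1$ is $1$-periodic in $t$. Its Fourier coefficients $u_j$ are bounded and satisfy

$$\Delta u_j+(b-a_0)u_j=2\pi ij\,u_j.$$

Multiply by $\bar u_je^{-\gamma|x|}$, with $0<\gamma\le1$, and integrate. Write $I=\int|u_j|^2e^{-\gamma|x|}$. The real part gives $\int|\nabla u_j|^2e^{-\gamma|x|}\le CNI$. The imaginary part then gives $2\pi|j|I\le C\gamma\sqrt N\,I$. Taking $\gamma$ small shows that $u_j=0$ for $j\ne0$. So $\hat u\equiv1$ and $b\equiv a_0$. ∎

We now prove the theorem. Let $\alpha=\|a\|_\infty$ and take $N$ from Lemma IV.1. By Lemma III.2, choose $v_T$ equal to $a/T$ outside $\omega$ and $(N/T)$-saturated for $y^d$ on $\omega$. Put

$$b_T=Tv_T,\qquad Y(s)=y_T(Ts),\qquad F(s)=f(Ts,Y(s)).$$

Then

$$Y_s=H_TY+TF,\qquad H_T=T\Delta+b_T,\qquad0<s\le1.\tag{12}$$

The constants below do not depend on $T$.

**Step 1: uniform bounds.** The operator $H_T$ is self-adjoint and $H_T\le N$. Hence $\|e^{sH_T}\|\le C$ and $\|H_Te^{sH_T}\|\le C/s$. By Duhamel's formula and Gronwall's inequality, $Y$ and $F$ are bounded in $L^2$ on $[0,1]$. The same formula shows that they are uniformly $\frac12$-Hölder in $L^2$ on $[\frac14,1]$. The identity

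$$Y_s(s)=H_Te^{(s-1/4)H_T}Y(\tfrac14)+Te^{(s-1/4)H_T}F(s)+T\int_{1/4}^sH_Te^{(s-r)H_T}\big(F(r)-F(s)\big)\,dr$$

then gives $\|Y_s\|\le C$ on $[\frac12,1]$. By (F1), a.e. in $\omega$,

$$|F|\le C(1+|Y|),\qquad|F(s)-F(s')|\le C\big(|s-s'|+|Y(s)-Y(s')|\big),\tag{13}$$

where the first bound holds on $[0,1]$ and the second on $[\frac12,1]$.

The first bound and comparison give

$$|Y(s)|\le C\Big(S(Ts)|y_0|+1+\int_0^sS(T(s-r))\big(\mathbf 1_{\Omega\setminus\omega}|F(r)|\big)\,dr\Big).$$

Now $y_0=e^{-a}y^d$ is locally bounded in $\omega$, and the Gauss kernel is bounded away from the diagonal, uniformly in time. So $|Y|\le C_K$ on $K\times[0,1]$ for every compact $K\subset\omega$.

**Step 2: rescaling.** Let $T_k\to0$, and let the points $x_k$ stay in a compact subset of $\omega$. With $Y$ taken at $T=T_k$, set

$$u_k(\xi,s)=\frac{Y(x_k+\sqrt{T_k}\,\xi,s)}{y^d(x_k)},\qquad b_k(\xi)=b_{T_k}(x_k+\sqrt{T_k}\,\xi).$$

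On balls that exhaust $\mathbf R^d$, the $u_k$ are uniformly bounded and satisfy $\partial_su_k=\Delta u_k+b_ku_k+O(T_k)$. By (13) and Lemma III.3, along a subsequence:

- $u_k\to u$ locally uniformly in $\mathbf R^d\times(0,1]$;
- $\partial_su_k\to\partial_su$ locally uniformly in $\mathbf R^d\times(\frac12,1]$;
- $b_k\rightharpoonup b$ and $u_k(0)\rightharpoonup u_0$ weakly-$*$, with $|b|\le N$ and $e^{-\alpha}\le u_0\le e^\alpha$.

The limit $u$ is a bounded weak solution with initial value $u_0$, so $u(s)=e^{s(\Delta+b)}u_0$. On a compact subset of $\{u(1)<1\}$ we have $b_k=N$ for large $k$, and hence $b=N$. Likewise $b=-N$ on $\{u(1)>1\}$. Thus Lemma IV.1 applies.

The sequences were arbitrary. Writing $\pi_T=Y_s(1)/y^d$, we conclude that, locally uniformly in $\omega$ as $T\to0$,

$$Y(1)\to y^d,\qquad|\pi_T|\le N/2+o(1).\tag{14}$$

If $x_k=x_0$ is a Lebesgue point of $a$, then $u_0\equiv e^{-a(x_0)}$. The last assertion of Lemma IV.1 therefore gives

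$$\pi_T\to a\quad\text{a.e. in }\omega.\tag{15}$$

**Step 3: proof of (a).** Let $e=Y(1)-y^d$. By (12) at $s=1$ and (14),

$$T\Delta e=(\pi_T-b_T)y^d+o(1)$$

locally uniformly in $\omega$. Saturation and (14) give $\operatorname{sign}(e)\,T\Delta e\ge N|y^d|/4$ on $\{e\ne0\}$, in a fixed compact neighbourhood of $K$ and for small $T$. Since $e\to0$ uniformly there, Lemma III.4 gives $e=0$ on $K$ for small $T$.

**Step 4: proof of (b).** By (a) and (12), $b_T=\pi_T+O(T)$ on each compact subset of $\omega$ for small $T$. Also $|b_T|\le N$, and $b_T=a$ outside $\omega$. So (15) gives $b_T\to a$ in $L^2(\Omega)$.

Let $\bar Y(s)=e^{sa}y_0=y_0+\int_0^sa\bar Y(r)\,dr$. Compare this with

$$Y(s)=S(Ts)y_0+\int_0^sS(T(s-r))\big(b_TY(r)+TF(r)\big)\,dr.$$

Strong continuity of $S$ and dominated convergence give

$$\|Y(s)-\bar Y(s)\|\le o(1)+N\int_0^s\|Y(r)-\bar Y(r)\|\,dr,$$

uniformly in $s$. By Gronwall's inequality, $Y(1)\to y^d$.

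**Step 5: the converse.** Suppose that $T\|v\|_\infty\le M$ and $y(T)\to y^d$ along a sequence $T\to0$. Put $z_T=e^{T(\Delta+v)}y_0$. Then $\|y(T)-z_T\|=O(T)$, so $z_T\to y^d$.

By (4), $e^{T(\Delta+v)}y_0^\pm$ lies between $e^{-M}S(T)y_0^\pm$ and $e^MS(T)y_0^\pm$. Taking weak limits gives $y^d=e^ay_0$ with $|a|\le M$. Moreover,

$$|z_T-S(T)y_0|\le Me^M\int_0^1S(T(1-s))\big(\mathbf 1_OS(Ts)|y_0|\big)\,ds.$$

The right side tends to $Me^M\mathbf 1_O|y_0|$ in $L^2$. Hence $y^d=y_0$ outside $O$, and we can take $a=0$ there. ∎

### ii. Proof of Corollary 1

Let $N=N(d,\|a\|_\infty)$ and $R=e^N(\|y_0\|_\infty+1)$. Replace $\tilde f$ by

$$\tilde f_R(t,x,s)=\tilde f\big(t,x,\max(-R,\min(R,s))\big).$$

This nonlinearity satisfies (F0) and (F1), so Theorem II.1 applies to it. By comparison,

$$\|y_T(t)\|_\infty\le e^N\big(\|y_0\|_\infty+T\sup|\tilde f_R|\big),\qquad 0\le t\le T.$$

For small $T$ this is at most $R$, so $y_T$ solves the original equation. ∎

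### iii. Proof of Proposition II.2

We work in a smooth bounded domain $D$, with the control acting on all of $D$. We assume (F2), $y_0\ge0$ and $y_0\neq0$. We also prove the following statement, which is needed later.

**Lemma IV.2.** *For $g\in\mathcal R(D)$ there is $\theta_1$, independent of $T\in(0,T_0]$, with the following property. If $T\sqrt N\ge\theta_1$, then every control that is $N$-saturated for $g$ on $D$ satisfies $y(T)=g$ and $|v|\le N/2$.*

Let $|v|\le N$ and suppose that $\theta=T\sqrt N$ is large. Then $N\ge\theta^2/T_0^2$ is large too. Constants do not depend on $T$, $N$ or $v$.

Let $\lambda$ be the largest eigenvalue of $H=\Delta+v$, and let $\lambda_D$ be the first eigenvalue of $-\Delta$. We may assume $N\ge\lambda_D$, so that $|\lambda|\le2N$. Lemma III.1 then applies to $G=H-\lambda$. Put $w(t)=Q(t)y_0$ and $z=y(T)$. By (4),

$$e^{-LT_0}w(t)\le e^{-\lambda t}y(t)\le e^{LT_0}w(t).\tag{16}$$

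**Step 1: rough bounds.** Write $X\approx X'$ if $e^{-C\sqrt N}X'\le X\le e^{C\sqrt N}X'$, and let $t_N=N^{-1/2}=T/\theta$. By (4) and (5), the kernel of $Q(t_N)$ is $\approx\delta(x)\delta(x')$. Hence $w(t_N)\approx\delta$.

The positive eigenfunction $\phi$ of $H$, normalized by $\langle\phi,\delta\rangle=1$, satisfies $Q(t)\phi=\phi$. So $\phi\approx\delta$ as well. By positivity of $Q(t)$,

$$w(t)\approx\delta\quad\text{for all }t\ge t_N.\tag{17}$$

Since $P_k$ is a contraction, for $s,s'\ge t_N$ we also have

$$P_kw(s)=Q(t_N)P_kw(s-t_N)\le e^{C\sqrt N}w(s').\tag{18}$$

**Step 2: the linear estimate.** Fix $x$ and $s\ge t_N$. By (7) and (18), the numbers

$$\nu_k=\beta_k\,\frac{(P_kw(s))(x)}{w(s+nmh,x)}$$

sum to $1$ and satisfy $0\le\nu_k\le e^{C\sqrt N}\beta_k$. With $\xi_k=(2k-n)/\sqrt n$, we have $\sum\beta_ke^{\gamma|\xi_k|}\le2e^{\gamma^2/2}$. Jensen's inequality with $\gamma=N^{1/4}$ gives $\sum\nu_k|\xi_k|\le CN^{1/4}$. Thus, by (7),

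$$|GQ(nmh-\ell)u|\le CN^{5/4}n^{-1/2}w(s+nmh)\quad\text{if }|u|\le w(s).$$

Any $\tau\ge h$ can be written as $\tau=r+nmh-\ell$, with $n\ge1$ and $0\le r<mh$. Then $n\ge N\tau/2m$. Applying the last bound to $Q(r)u$ gives

$$|GQ(\tau)u|\le CN^{3/4}\tau^{-1/2}w(s+\tau+\ell)\quad\text{if }\tau\ge h,\ s\ge t_N,\ |u|\le w(s).\tag{19}$$

Taking $\tau=T/2$, we get $|w'(t)|\le CN\theta^{-1/2}w(t+\ell)$ for $t\ge T$. The function $W=\sup_{s\ge0}e^{-Ns}w(T+s)$ is finite by (17), and integration gives $W\le w(T)+C\theta^{-1/2}W$. So, for large $\theta$,

$$w(T+s)\le2e^{Ns}w(T),\qquad s\ge0.\tag{20}$$

We deduce that

$$|GQ(\tau)u|\le C\big(\tau^{-1}+N^{3/4}\tau^{-1/2}\big)w(T)\quad\text{if }0<\tau\le T,\ |u|\le w(T-\tau).\tag{21}$$

For $\tau\le h$ this follows from (6) and (20). For $h\le\tau\le T/2$ it follows from (19) and (20). For $\tau>T/2$, apply the case $\tau=T/2$ to $Q(\tau-T/2)u$.

**Step 3: the semilinear estimate.** Fix $R>0$, on which constants may now depend. We claim that, for large $\theta$,

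$$|\lambda|T\le R\sqrt N\quad\Longrightarrow\quad z\in H^2\cap H_0^1\ \text{ and }\ |Hz|\le\tfrac N4z.\tag{22}$$

Put $F(t)=e^{-\lambda t}f(t,y(t))$, so that $|F|\le Cw$ by (16). On $[T-2h,T]$, both $y$ and $y_t-\Delta y$ are bounded by $e^{C\sqrt N}$. By (6) with $q=0$,

$$\|S(t+\tau)-S(t)\|_{L^\infty\to L^\infty}\le C(\tau/t)^{3/4}.$$

Duhamel's formula from time $T-2h$ and (F2) therefore give

$$\|F(T-\tau)-F(T)\|_\infty\le e^{C\sqrt N}\tau^{3/4},\qquad\tau\le h.$$

By (5) and (6), we also have $|GQ(\tau)u|\le C\tau^{-3/2}\delta\|u\|_\infty$ for $\tau\le h$. Since $G$ is closed, it follows that $z$ lies in its domain and that, for $0<\sigma\le h$,

$$
\begin{aligned}
e^{-\lambda T}Gz={}&GQ(T)y_0+\int_\sigma^TGQ(\tau)F(T-\tau)\,d\tau+(Q(\sigma)-I)F(T)\\
&+\int_0^\sigma GQ(\tau)\big(F(T-\tau)-F(T)\big)\,d\tau.
\end{aligned}
$$

By (17), the last term is bounded by $e^{C\sqrt N}\sigma^{1/4}w(T)$. Choose $\sigma=e^{-C'\sqrt N}\le h$ so that this is at most $w(T)$. The third term is bounded by $Cw(T)$, by (20). For the first two terms we use (21). Together with (16), this gives

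$$|Hz|\le C\big(|\lambda|+T^{-1}+N^{3/4}T^{-1/2}+\sqrt N\big)z\le CN\theta^{-1/2}z.$$

This proves (22).

For a given static control and a given $T$, (22) applies with $R=1$ once $N$ is large. Since $z>0$, every reachable state belongs to $\mathcal R(D)$.

**Step 4: saturated controls are exact.** Let $g\in\mathcal R(D)$, with $|\Delta g|\le\Lambda g$. Then $g$ is a stationary solution for a potential bounded by $\Lambda$. By (4) and (5), $C^{-1}\delta\le g\le C\delta$. So (16) and (17) give a constant $R$ such that

$$e^{\lambda T-R\sqrt N}g\le z\le e^{\lambda T+R\sqrt N}g.$$

Let $v$ be $N$-saturated. If $\lambda T>R\sqrt N$, then $z>g$, so $v=-N$ and $\lambda<0$, a contradiction. If $\lambda T<-R\sqrt N$, then $z<g$, so $v=N$ and $\lambda=N-\lambda_D\ge0$, again a contradiction. Hence (22) applies.

We may assume $N\ge4\Lambda$. From $\Delta z/z=Hz/z-v$ we see that $\Delta z/z-\Delta g/g$ is positive on $\{z>g\}$ and negative on $\{z<g\}$. On the other hand, $z/g$ and $g/z$ are bounded, so integration by parts gives

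$$\int_D\Big(\frac{\Delta z}z-\frac{\Delta g}g\Big)(z^2-g^2)=-\int_D\Big(\Big|\nabla z-\frac zg\nabla g\Big|^2+\Big|\nabla g-\frac gz\nabla z\Big|^2\Big)\le0.$$

Therefore $z=g$, and $|v|=|Hz-\Delta g|/g\le N/4+\Lambda\le N/2$.

This proves Lemma IV.2. Proposition II.2 follows from Lemma III.2 with $N=\theta_1^2/T^2$. ∎

The same results hold for nonpositive data and targets, as one sees by replacing $\tilde f(t,x,s)$ with $-\tilde f(t,x,-s)$.

### iv. Proof of Theorem II.3

Let $\eta=\epsilon/9$.

**Step 1: cells and walls.** Nothing in this step depends on $T$.

Cover $K$ by smooth domains $D_1,\dots,D_p$ whose closures are disjoint and lie in $\omega$. On each of them, $y_0$ and $y^d$ have the same constant sign a.e.

By density in $L^2(O,y_0^2\,dx)$, choose a smooth $\tilde\rho>0$ on $\overline\Omega$ with $\|\tilde\rho y_0-y^d\|_{L^2(O)}<\eta$. Let $R=\max\tilde\rho$. Choose a nonzero polynomial $\tilde y_0$ with

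$$Re^{2LT_0}\|\tilde y_0-y_0\|<\eta.$$

Add smooth domains $D_{p+1},\dots,D_J$ with closures in $O\cap\{\tilde y_0\ne0\}$, so that all $J$ closures are disjoint. Put $D_*=\bigcup_{j\le J}D_j$. We can make $|O\setminus D_*|$ as small as we wish. Since $\{S(t)|y_0|:0\le t\le T_0\}$ is compact in $L^2(\Omega)$, we can thus arrange that

$$\|y^d\|_{L^2(O\setminus D_*)}<\eta,\qquad e^{LT_0}\sup_{t\le T_0}\big\|S(t)|y_0|\big\|_{L^2(O\setminus D_*)}<\eta.\tag{23}$$

Let $\tilde y=y^d$ on $D_j$ for $j\le p$, and $\tilde y=\tilde\rho\tilde y_0$ on $D_j$ for $j>p$. Let $\sigma_j$ be the sign of $\tilde y$ on $D_j$, and let $\varphi_j>0$ be the first Dirichlet eigenfunction of $D_j$. On $D_j$ set

$$g=\chi_j\tilde y+(1-\chi_j)\,c\,\sigma_j\varphi_j,\qquad\chi_j\in C_c^\infty(D_j;[0,1]),\quad c>0.$$

Then $\sigma_jg\in\mathcal R(D_j)$. Take $\chi_j=1$ on a large compact subset of $D_j$, and $c$ small. This gives

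$$g=y^d\text{ on }K,\qquad\|g-\tilde y\|_{L^2(D_*)}<\eta,\qquad|g|\le R|\tilde y_0|\text{ on }D_j\text{ for }j>p.$$

Finally, let $Z=\{x\notin D_*:\operatorname{dist}(x,D_*)\le r\}$. For small $r$, this is a union of smooth collars contained in $O$. The set $E=\Omega\setminus(D_*\cup Z)$ is then smooth and open, and it contains $\Omega\setminus O$.

**Step 2: the cells with $j>p$.** Fix $T$. Proposition II.2 gives a static control $v_j$ that steers $\tilde y_0$ to $g$ in time $T$ for the Dirichlet problem in $D_j$. Let $\lambda_j$ be the largest eigenvalue of $\Delta+v_j$, with eigenfunction $\phi_j>0$. By (4),

$$e^{(\lambda_j-L)T}\langle|\tilde y_0|,\phi_j\rangle\le\langle|g|,\phi_j\rangle\le R\langle|\tilde y_0|,\phi_j\rangle.$$

So $e^{\lambda_jT}\le Re^{LT}$. Let $y^j$ be the solution in $D_j$ with control $v_j$ and initial state $y_0$. The energy estimate gives

$$\|y^j(T)-g\|_{L^2(D_j)}\le e^{(\lambda_j+L)T}\|y_0-\tilde y_0\|_{L^2(D_j)}\le Re^{2LT_0}\|y_0-\tilde y_0\|_{L^2(D_j)}.\tag{24}$$

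**Step 3: raising the walls.** Fix $N$ so large that Lemma IV.2 applies in $D_1,\dots,D_p$. For $n\ge1$, Lemma III.2 gives a static control $v^n$ for (1) that is $N$-saturated for $g$ on $D_1\cup\dots\cup D_p$ and satisfies

$$v^n=v_j\text{ on }D_j\ (j>p),\qquad v^n=-n\text{ on }Z,\qquad v^n=0\text{ on }E.$$

Let $y_n$ be its solution. The $v^n$ have a common upper bound $M$, so

$$\sup_{t\le T}\|y_n(t)\|^2+\int_0^T\|\nabla y_n\|^2\,dt+n\int_0^T\!\!\int_Zy_n^2\,dx\,dt\le C.$$

We also have $\|\nabla u\|\le\|(M-\Delta-v^n)^{1/2}u\|$ on $H_0^1(\Omega)$. The spectral theorem and Duhamel's formula then give, uniformly in $n$,

$$\|\nabla y_n(t)\|\le Ct^{-1/2},\qquad\|y_n(t+\tau)-y_n(t)\|\le C(\tau/t)^{1/2}.$$

Along a subsequence, $y_n\to y_\infty$ in $C([t_0,T];L^2(\Omega))$ for all $t_0>0$, $y_n(T)\to y_\infty(T)$ a.e., and $v^n\rightharpoonup v^\infty$ weakly-$*$ outside $Z$.

The limit $y_\infty$ vanishes on $Z$, so it belongs to $L^2(0,T;H_0^1(D_*\cup E))$. Passing to the limit in the weak formulation shows that it solves the Dirichlet problems in the $D_j$ and in $E$ separately, with control $v^\infty$ and initial state $y_0$.

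As in Lemma III.2, property (8) passes to the limit. Lemma IV.2 therefore gives

$$y_\infty(T)=g\quad\text{and}\quad|v^\infty|\le N/2\quad\text{on }D_j,\ j\le p.\tag{25}$$

Outside $D_*$, comparison gives $|y_\infty(T)|\le e^{LT_0}S(T)|y_0|$. Combining (23), (24) and (25) with the choices in Step 1, we obtain

$$\|y_\infty(T)-y^d\|_{L^2(O)}\le7\eta.$$

So the inequality in (3) holds for $y_n$ when $n$ is large.

On $E$, $y_\infty$ is the uncontrolled Dirichlet solution, which does not depend on $T$ and is continuous at $t=0$. Hence $\|y_\infty(T)-y_0\|_{L^2(\Omega\setminus O)}<\eta$ for small $T$. This gives the estimate in $L^2(\Omega)$ when $y^d=y_0$ outside $O$.

**Step 4: exactness for a finite wall.** Let $j\le p$. In $D_j$ we have $|\partial_ty_n-\Delta y_n|\le(N+L)|y_n|$. By the local maximum estimate [16, Ch. VI], the $y_n$ are locally bounded in $D_j\times(0,T]$, uniformly in $n$. By Lemma III.3, $y_n\to y_\infty$ and $\partial_ty_n\to\partial_ty_\infty$ locally uniformly there.

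Put $e_n=y_n(T)-g$ and subtract the two equations at time $T$. Locally uniformly in $D_j$,

$$e_n\to0,\qquad\Delta e_n=(v^\infty-v^n)g+o(1).$$

By (8) and (25), $\operatorname{sign}(e_n)\Delta e_n\ge N|g|/4$ on $\{e_n\ne0\}$, in a fixed compact neighbourhood of $K\cap D_j$ and for large $n$. Lemma III.4 gives $e_n=0$ on $K\cap D_j$ for large $n$. Since $g=y^d$ on $K$, the bounded static control $v^n$ satisfies (3). ∎
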